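# Balanced Online k-Means Approaches the Shannon Bound for Concentrated High-Dimensional Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Means Maximum Entropy Exploration (KME) estimates the entropy of an agent's states with an online k-means rule whose clusters are balanced by visit counts. Its analysis assumes that this rule produces a good clustering. We prove that the unmodified rule finds a nearly optimal quantizer in high dimension. We consider densities on convex sets of unit diameter that have concentration of measure and whose entropy per dimension is stable under small noise. Bounded i.i.d. coordinates with finite entropy are an example. Fix any learning rate in $(0,1)$ and any $\varepsilon>0$. Take $k=e^{Rd}$ clusters with $R$ a large constant, and let the balancing strength $\kappa$ tend to zero slowly enough as the dimension $d$ grows. After $O(k/\kappa)$ samples, from any initialization in the state space, the centers are within a factor $1+\varepsilon$ of Shannon's lower bound with probability at least $1-e^{-k}$. Over longer runs, the mean distance from a state to its winning center determines the entropy to within $\varepsilon$ nats per dimension. In the same regime, the inscribed-ball estimate behind KME is a valid lower bound, but it falls short by at least about half a bit per dimension.

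## 1 Introduction

Maximum entropy exploration asks an agent to maximize the entropy of its state visitation distribution (Hazan et al., 2019). In a high-dimensional continuous space, this entropy must be estimated from a stream of states. Nedergaard and Cook (2022) proposed to do so with $k$ cluster centers. Each state pulls one center toward itself, and a center that has won too often is handicapped in later assignments.

Their theory concerns ideal diagrams, with clusters of equal probability, dense centers and slowly varying weights. They leave open whether the algorithm generates such diagrams and what geometry it does generate. The usual tools do not answer this. The learning rate is constant, so the centers never settle. Assignments use weighted, unsquared distances while updates use means, and we know of no objective that the rule descends. Even for ordinary k-means, descent would only lead to a stationary point.

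Here, we prove a global optimality theorem for the rule as published. It holds for concentrated sources with noise-stable entropy, with exponentially many clusters, in the limit of high dimension followed by high resolution. In that regime no set of $k$ points quantizes the source appreciably better than the centers do. The learning rate need not be small, and the states may be chosen adaptively within a bound on their density ratio. The distance to the winning center, which the algorithm already computes, then gives the entropy per dimension with no unknown constant.

## 2 Related work

Count-based handicaps go back to the conscience rule of DeSieno (1988) and to frequency-sensitive learning (Ahalt et al., 1990). For ordinary online k-means, known results include convergence to stationary points under decreasing learning rates (So et al., 2022), local rates (Tang and Monteleoni, 2017), and an analysis of the constant-rate Markov chain (Bouton and Pagès, 1997). The online algorithms of Liberty et al. (2016) and Bhattacharjee et al. (2021) have global guarantees, but they open new centers and lose at least a constant factor.

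The closest result on balanced clustering is that of Mérigot et al. (2021). From a well-separated configuration, one Lloyd step with exact optimal transport gives squared error $O(k^{-1/d})$, while the optimal order is $k^{-2/d}$ for $d\ge3$.

Shannon's (1959) lower bound is tight at high resolution (Linder and Zamir, 1994), and random codebooks approach it (Zador, 1982). Zamir and Rose (2001) reach the rate-distortion function by adapting the law from which a random codebook is drawn. We know of no earlier proof that a count-balanced online k-means rule approaches the bound. For entropy estimation in fixed dimension, nearest-neighbor estimators are well understood (Berrett et al., 2019).

Our proof borrows four ideas: the blowing-up lemma (Ahlswede et al., 1976), positive definite kernels on spheres (Delsarte et al., 1977), the rearrangement form of the entropy power inequality (Wang and Madiman, 2014), and fingerprint counting (Kleitman and Winston, 1982).

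## 3 Background

**Balanced online k-means.** States and initial centers lie in a compact convex set $\mathcal S\subset\mathbb R^d$, and the counts $n_i$ start at zero. At step $t=0,1,\dots$, the state $X_t$ is assigned to
$$
I_t=\arg\min_i\ \|X_t-\mu_i(t)\|-w_i(t),\qquad w_i(t)=\kappa\big(t/k-n_i(t)\big),
$$
with ties going to the lowest index. The winner moves to $(1-\alpha)\mu_{I_t}(t)+\alpha X_t$ and its count increases by one. This is the clustering rule of KME, with learning rate $\alpha$ and balancing strength $\kappa$. We write
$$
\rho_t=\|X_t-\mu_{I_t}(t)\|,\qquad \nu_t=\frac1k\sum_i\delta_{\mu_i(t)}
$$
for the *win distance* and the distribution of the centers.

**Shannon's lower bound.** Let $P$ have density $p$ and finite differential entropy $H$, in nats. Let $v_d$ be the volume of the unit ball. The *Shannon radius* $r_d$ is defined by $k\,v_d\,r_d^{\,d}=e^H$. Any $k$ points satisfy
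$$
\int\min_i\|x-\mu_i\|\,dP(x)\ \ge\ (e\sqrt d)^{-1/d}\,r_d=(1-o(1))\,r_d. \tag{1}
$$
To see this, call the left side $D$ and set $b=D/d$. Gibbs' inequality with the density proportional to $\sum_ie^{-\|x-\mu_i\|/b}$ gives $H\le\log(k\,d!\,v_d\,b^d)+d$. Now use $d!\le e\sqrt d\,(d/e)^d$.

**Wasserstein distance.** $W_1(\nu,P)$ is the supremum of $\int\psi\,d(P-\nu)$ over 1-Lipschitz $\psi$. For $\nu=\nu_t$, it is the least mean distance achievable when every center must serve probability $1/k$. It is therefore at least the left side of (1).

**Concentration of measure.** The concentration function of a law $P_d$ is
$$
\omega_d(\delta)=\sup_{\psi\ 1\text{-Lipschitz}}P_d\Big(\Big|\psi-\int\psi\,dP_d\Big|>\delta\Big).
$$

## 4 Approach

We first show that the centers quantize the source almost optimally, and then deduce the entropy estimate. All three theorems are proved in the appendix.

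**Preliminaries.** We rescale so that the state space has diameter at most one. Let $m$ be Lebesgue measure. Let $Z_s$ be an independent Gaussian vector with mean zero and covariance $(s^2/d)I$, so that $\|Z_s\|\approx s$.

**Definition 1.** For each $d$, let $P_d$ have a density with finite entropy $H$ on a compact convex set $\mathcal S_d\subset\mathbb R^d$ of diameter at most one. The family $(P_d)$ is *regular* if:

- **(C)** $\omega_d(\delta)\to0$ as $d\to\infty$, for every $\delta>0$.
- **(S)** With $X\sim P_d$, the function $\eta(s)=\limsup_d\frac1d\big[H(X+Z_s)-H(X)\big]$ tends to zero as $s\to0$.

The hyperparameters $k,\kappa$ and a number $\Lambda\ge1$ depend on $d$ and satisfy
$$
\frac{\log k}d\to R<\infty,\qquad \kappa\to0,\qquad \frac{\Lambda\,\omega_d(\delta)}{\kappa}\to0\quad\text{for every }\delta>0. \tag{2}
$$
Under (C), such $\kappa$ and $\Lambda$ always exist. We call step $t$ *dominated* if the conditional law of $X_t$ given the past is almost surely at most $\Lambda P_d$, as a measure. Independent sampling from $P_d$ is the case $\Lambda=1$. Put $N=\lceil5k/\kappa\rceil$.

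### 4.1 Optimal quantization using k-means

**Theorem 1.** For every regular family, $\alpha\in(0,1)$ and $\varepsilon>0$, there is an $R_*$ with the following property. Assume (2) with $R\ge R_*$, and let $d$ be sufficiently large. If $t\ge2N$ and the steps $t-2N,\dots,t-1$ are dominated, then with probability at least $1-e^{-k}$,
$$
W_1(\nu_t,P_d)\le(1+\varepsilon)\,r_d .
$$
The threshold on $d$ does not depend on $t$, the initial centers or the earlier states.

(Proof in Appendix A.2.) By (1), no $k$ points do better than $(1-o(1))r_d$. The distance to the nearest center is 1-Lipschitz, so its variance tends to zero by (C). Hence the usual squared k-means cost of the centers is within a factor $(1+\varepsilon)^2+o(1)$ of its global minimum. Since the earlier states are arbitrary, the rule also recovers within $2N$ steps of a change of policy.

The proof rests on the randomness of a single update. Suppose that a cluster has probability about $1/k$ and that its points lie farther than $r_d$ from its center. Then many pairs of its points lie in correlated directions from the center. Moving toward one random point brings the center closer to many others, and these, slightly blurred, fill a volume larger than $e^H/k$. The counts force every center to take part. A maximum principle then replaces the missing objective function.

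### 4.2 Entropy estimate and lower bound

For a window of $T$ steps starting at $t_0$, define
$$
\bar\rho=\frac1T\sum_{t=t_0}^{t_0+T-1}\rho_t,\qquad \widehat H=\log k+\log v_d+d\log\bar\rho. \tag{3}
$$

**Theorem 2.** For every regular family, $\alpha\in(0,1)$ and $\varepsilon>0$, there is an $R_*$ with the following property. If (2) holds with $R\ge R_*$, all steps of the window are dominated, and $T/N\to\infty$, then
$$
\Pr\big(|\widehat H-H|>\varepsilon d\big)\to0\qquad(d\to\infty).
$$

(Proof in Appendix A.3.) In particular, at a common large $R$, the mean win distance correctly orders two regular sources whose entropies differ by more than $2\varepsilon d$.

KME uses instead the radii of the balls inscribed in its clusters,
$$
a_i=\tfrac12\min_{i'\ne i}\big(\|\mu_i-\mu_{i'}\|+w_i-w_{i'}\big).
$$
Its logarithmic objective is $\sum_i\log(2a_i)$. We read the terms with $a_i\le0$ as $-\infty$.

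**Theorem 3.** Under the hypotheses of Theorem 1, with probability at least $1-e^{-k}$, the radii at time $t$ satisfy
$$
\log k+\log v_d+\frac dk\sum_{i=1}^k\log a_i\ \le\ H-\frac d2\log2+\varepsilon d .
$$

(Proof in Appendix A.4.) In this regime, the approximate lower bound of Nedergaard and Cook is therefore a true inequality for the diagrams that the algorithm generates. It remains true with the term $\log k$ that they discard. It is also never sharp, since disjoint balls lose about half a bit per dimension or more.

### 4.3 Algorithm

**Estimator.** Equation (3) needs one running sum in addition to the clustering. The clustering itself is unchanged.

**Hyperparameters.** The learning rate affects how large $R$ and $d$ must be, but not the limiting constant. The balancing strength sets the adaptation time $2N$.

**Computational complexity.** Space and worst-case time per step are both $O(kd)$. No distances between centers are needed.

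## 5 Examples

**Independent coordinates.** Let the coordinates be i.i.d. copies of a variable $Y\in[0,1]$ with finite entropy, and rescale by $d^{-1/2}$. Squared distance is then at most the fraction of coordinates that differ. The blowing-up lemma gives $\omega_d(\delta)\le e^{-b(\delta)d}$ for large $d$, with $b(\delta)>0$.

Also $\eta(s)=H(Y+sG)-H(Y)$, with $G$ standard normal. This tends to zero because second moments converge and relative entropy to a Gaussian is lower semicontinuous. So the family is regular. In the original units, (2) allows any fixed positive balancing strength and any $\Lambda=e^{o(d)}$. Theorem 1 then needs $O(\sqrt d)$ updates per center.

**Dependent coordinates.** In our normalization, suppose that the Poincaré constants tend to zero and that the Fisher informations $J_d$ are $O(d^2)$. Chebyshev's inequality gives (C). De Bruijn's identity gives $\eta(s)\le\frac{s^2}2\limsup J_d/d^2$, and hence (S).

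**No balancing.** The counts cannot be dropped from Theorem 1.

**Proposition 1.** Let the states be i.i.d. uniform on $[0,1]^d$, let all centers start at the origin, and let $\kappa=0$. If $\frac1d\log k\to R\ge1$ and $t\le ke^{o(d)}$, then with probability tending to one,
$$
W_1(\nu_t,P_d)\ge(1-o(1))\,e^{\alpha^2/300}\,r_d .
$$

(Proof in Appendix A.5.)

## 6 Discussion and conclusion

For regular sources, the clustering rule of KME approaches the information-theoretic limit for quantization, and its win distance measures entropy. This needs no assumption on the geometry of the clusters, no exact balancing and no convergence of the centers.

The results have four limitations. First, $k$ is exponential in $d$, so they do not explain experiments with a few hundred clusters. Second, (C) excludes mixtures of well-separated components with comparable probabilities. Third, domination allows adaptive sampling but excludes a trajectory that moves in small steps. Independent draws from the visitation distribution are covered. Fourth, we analyze the estimator and not the reinforcement learning loop around it, and we bound the inscribed radii only from above.

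Theorem 2 suggests the win distance as an intrinsic reward. Whether an agent that optimizes this reward reaches maximum entropy remains open.

## A Appendix: Proofs

### A.1 Notation and lemmas

We drop the index $d$ from $P$, $\mathcal S$ and $\omega$. Decrease $\varepsilon$ so that $\varepsilon\le1$ and $\alpha(1+\varepsilon)<1$. Set
$$
\tau=\alpha(1+\varepsilon),\qquad \lambda=\sqrt{1-\alpha^2\varepsilon},\qquad \xi=\min\Big\{\frac\varepsilon{20},\frac{(1-\lambda)^2}{64}\Big\}.
$$
Choose $R_*\ge1$ with $\eta(2e^{-R_*})<\xi^2$.

Let $\sigma_d=(e^H/v_d)^{1/d}$, so that $r_d=\sigma_dk^{-1/d}$. Since $m(\mathcal S)\le v_d$, we have $\sigma_d\le1$. Since $H(X+Z_s)\ge H(Z_s)\ge\log(v_ds^d)$, condition (S) gives $\liminf\sigma_d>0$. It suffices to argue along subsequences on which
$$
\sigma_d\to\sigma>0,\qquad r_d\to r\in(0,e^{-R_*}].
$$
From now on $d$ is large, and constants may depend on $\alpha,\varepsilon,r,\sigma$. Adding independent noise increases entropy, so
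$$
H(X+Z_s)\le H+\xi^2d\qquad\text{for all }s\le2r. \tag{4}
$$

We use three immediate consequences of (C). The variance of a 1-Lipschitz function tends to zero uniformly. Its medians lie within $\delta$ of its mean once $\omega(\delta)<1/2$. If $P(A)>\omega(\delta)$, then $\int\operatorname{dist}(\cdot,A)\,dP\le\delta$.

Define
$$
r_1=\sqrt{1+\varepsilon}\,r,\qquad F(\rho)=\lambda\max\{\rho,r_1\},\qquad \mathcal L=\{e^{-j\xi}:j=0,1,\dots\}\cap[1-\tau,1].
$$
For $\ell\in\mathcal L$, put $s_\ell=r\sqrt{1-\ell^2+16\xi}$, which lies in $(0,\sqrt2\,r]$. Let $p_\ell$ be the density of $X+Z_{s_\ell}$, and set
$$
\mathcal T=\bigcup_{\ell\in\mathcal L}\{p_\ell\ge e^{-H-\xi d}\},\qquad V=\frac{e^{H+2\xi d}}k=v_d\,(e^{2\xi}r_d)^d .
$$
Each set in the union has volume at most $e^{H+\xi d}$, so
$$
m(\mathcal T)/V\le|\mathcal L|\,k\,e^{-\xi d}. \tag{5}
$$
A Borel set $E$ is *remote* if it lies at distance at least $2\xi r$ from some $A\subset\mathcal S$ with $P(A)\ge1/2$. The empty set is remote. We say that $E$ *absorbs* a ball $B$ if $m\big((B\cap\mathcal T)\setminus E\big)\le V$.

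**Lemma 1.** For each $\ell\in\mathcal L$, $\Pr(X+Z_{s_\ell}\in E\cup\mathcal T^c)\to0$, uniformly over remote $E$.

*Proof.* Write $s=s_\ell$. Let $g$ be locally Lipschitz with $\|\nabla g(x+z)\|\le L(1+\|z\|)$ for $x\in\mathcal S$, where $L$ is a constant. The Gaussian Poincaré inequality gives $\operatorname{Var}(g(X+Z_s)\mid X)=O(1/d)$. The conditional mean is an $L(1+s)$-Lipschitz function of $X$ on the convex set $\mathcal S$. By (C), $\operatorname{Var}g(X+Z_s)\to0$ uniformly in $g$.

First take $g=-\frac1d\log p_\ell$. Its gradient at $y$ is $\big(y-\mathbb E[X\mid X+Z_s=y]\big)/s^2$, so $L=s^{-2}$ works. Its mean is at most $H/d+\xi^2$ by (4). Hence $\Pr(X+Z_s\notin\mathcal T)\to0$.

Next, let $P^\theta$ be $P$ convolved with $\mathcal N(0,\theta I)$, with Fisher information $J(\theta)$. This curve has velocity field $-\frac12\nabla\log P^\theta$, and de Bruijn's identity says that its entropy has derivative $J(\theta)/2$. Bounding distance by length (Otto and Villani, 2000) and using Cauchy–Schwarz,
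$$
W_1(P^\theta,P)^2\le\frac\theta4\int_0^\theta J\le\frac\theta2\big(H(P^\theta)-H\big).
$$
At $\theta=s^2/d$, inequality (4) gives $W_1(P^\theta,P)\le\xi r$. Take $g=\operatorname{dist}(\cdot,A)$, where $A$ witnesses that $E$ is remote. Its mean is $o(1)$ under $P$, and so at most $\xi r+o(1)$ under $P^\theta$. Since $g\ge2\xi r$ on $E$, Chebyshev's inequality finishes the proof. $\square$

**Lemma 2.** Let $q$ be a probability measure on the unit sphere of $\mathbb R^d$. For large $d$, uniformly in $q$, a set of directions $u$ of positive $q$-measure has the following property: for some $\ell\in\mathcal L$,
$$
q\{u':\|u'-\tau u\|\le\ell\}\ge(e^{-2\xi}\ell)^d .
$$

*Proof.* Consider the Poisson kernel $K_\tau(u,u')=(1-\tau^2)\|u'-\tau u\|^{-d}$. It is symmetric, has integral one against normalized surface measure $dv$, and multiplies spherical harmonics of degree $j$ by $\tau^j$ (Axler et al., 2001, Chapter 5). Thus $K_\tau(u,u')=\int K_{\sqrt\tau}(u,v)K_{\sqrt\tau}(u',v)\,dv$, and
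$$
\iint K_\tau\,dq\,dq=\int\Big(\int K_{\sqrt\tau}(u,v)\,dq(u)\Big)^2dv\ge1 .
$$
So on a set of $u$ of positive measure, $\int\|u'-\tau u\|^{-d}dq(u')\ge(1-\tau^2)^{-1}\ge1+\tau^2$. The points with $\|u'-\tau u\|>1$ contribute at most one. Every other value of $\|u'-\tau u\|$ lies in $(e^{-\xi}\ell,\ell]$ for some $\ell\in\mathcal L$. Hence
$$
\tau^2\le\sum_{\ell\in\mathcal L}(e^{-\xi}\ell)^{-d}\,q\{u':\|u'-\tau u\|\le\ell\}.
$$
Take the largest term and use $\tau^2/|\mathcal L|\ge e^{-\xi d}$. $\square$

For $x,y\in\mathcal S$, let $B(y,x)$ be the closed ball with center $y+\alpha(x-y)$ and radius $F(\|x-y\|)+5\sqrt\xi\,r$. The next lemma is the main estimate.

**Lemma 3.** For large $d$, every remote $E$ and all $y_1,\dots,y_k\in\mathcal S$ satisfy
$$
P\{x:\ E\text{ absorbs }B(y_i,x)\text{ for some }i\}\le\omega(\xi r/3).
$$

*Proof.* Suppose not. We derive a contradiction with Lemma 1. All $o(1)$ terms below are uniform in $E$ and the $y_i$.

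*Step 1: a set of constant probability.* Let $B'(y,x)$ be $B(y,x)$ with its radius reduced by $2\xi r$. Since $F$ is 1-Lipschitz, $B'(y,x)\subset B(y,x')$ whenever $\|x-x'\|\le\xi r$. By (C), the $\xi r$-neighborhood of the set in the statement has probability $1-o(1)$. So does the set $\mathcal B$ of those $x$ for which $E$ absorbs some $B'(y_i,x)$.

Let $\mathcal K=\{p\le e^{-H+\xi d}\}$ and $U=\log(v_d\,p(X))$. We have $\mathbb EU=d\log(1/\sigma_d)$. Also $\Pr(U<-z)\le e^{-z}$, because $m(\mathcal S)\le v_d$. Thus $\mathbb EU_+\le d\log(1/\sigma_d)+1$, and Markov's inequality gives
$$
P(\mathcal K)\ge\frac{\xi}{\xi+\log(1/\sigma)}-o(1).
$$
So $P(\mathcal B\cap\mathcal K)$ is bounded below by a positive constant.

*Step 2: cutting it into pieces.* Divide $\mathcal B\cap\mathcal K$ into classes according to the first index $i$ for which $E$ absorbs $B'(y_i,x)$, and the value of $\lceil\|x-y_i\|/(\xi r)\rceil$. There are $O(k)$ classes. Within a class, write $u(x)=(x-y_i)/\|x-y_i\|$, ignoring the null set $x=y_i$.

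Suppose that the remaining part of some class has probability at least $e^{-\xi d}/k$. Apply Lemma 2 to the law of $u(X)$ conditioned on that part. We obtain a point $x_C$ of the part and an $\ell\in\mathcal L$ such that the subset $C$ of the part on which $\|u(x)-\tau u(x_C)\|\le\ell$ satisfies
$$
P(C)\ge(e^{-3\xi}\ell)^d/k. \tag{6}
$$
Remove $C$ and repeat. By (6) the process stops, and it leaves probability $O(e^{-\xi d})$. The pieces are disjoint, and their total probability is bounded below by a positive constant.

Fix a piece $C$, with its $i$ and $\ell$. Let $X_C\sim P(\cdot\mid C)$ and $B_C=B'(y_i,x_C)$. The set $E$ absorbs $B_C$.

*Step 3: the blurred piece lies in $B_C$.* Let $z$ be the center of $B_C$ and $\rho=\|x_C-y_i\|$. For unit vectors $u,u'$, expanding both sides shows that
$$
\|u'-\alpha u\|^2=\lambda^2-\frac{1-\|u'-\tau u\|^2}{1+\varepsilon}.
$$
Multiply by $\max\{\rho,r_1\}^2$, which is at least $(1+\varepsilon)r^2$. For $x\in C$ this gives
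$$
\rho^2\|u(x)-\alpha u(x_C)\|^2+r^2(1-\ell^2)\le F(\rho)^2 .
$$
The points $x$ and $x_C$ are in the same class, so $\|x-z\|\le\rho\|u(x)-\alpha u(x_C)\|+\xi r$. The triangle inequality in $\mathbb R^2$ now yields
$$
\sqrt{\|x-z\|^2+s_\ell^2}\le F(\rho)+\xi r+4\sqrt\xi\,r .
$$
The radius of $B_C$ exceeds the right side by $(\sqrt\xi-3\xi)r>0$. Moreover, $\|x+Z_{s_\ell}-z\|^2$ has mean $\|x-z\|^2+s_\ell^2$ and variance $O(1/d)$. Therefore $X_C+Z_{s_\ell}\in B_C$ with probability $1-o(1)$.

*Step 4: the blurred piece does not fit in volume $V$.* Since $C\subset\mathcal K$, inequality (6) shows that $X_C$ has density at most $1/(v_da^d)$, where $a=e^{-4\xi}\ell\,r_d$. Let $U_a$ be uniform on the centered ball of radius $a$. For every set $G$ with $m(G)\le V$,
$$
\Pr(X_C+Z_{s_\ell}\in G)\le\Pr\big(\|U_a+Z_{s_\ell}\|\le e^{2\xi}r_d\big). \tag{7}
$$
Indeed, the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) lets us replace $G$ by a centered ball and the density of $X_C$ by its symmetric decreasing rearrangement. The Gaussian probability of that ball is a radially decreasing function of the starting point. Among densities with the given upper bound, its average is therefore largest for $U_a$.

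In probability,
$$
\|U_a+Z_{s_\ell}\|^2\to e^{-8\xi}\ell^2r^2+s_\ell^2\ \ge\ (1+8\xi)r^2\ >\ e^{4\xi}r^2 .
$$
So (7) is $o(1)$.

*Step 5: conclusion.* Take $G=(B_C\cap\mathcal T)\setminus E$. By Steps 3 and 4, $X_C+Z_{s_\ell}\in E\cup\mathcal T^c$ with probability $1-o(1)$. Summing over the disjoint pieces,
$$
\sum_{\ell\in\mathcal L}\Pr(X+Z_{s_\ell}\in E\cup\mathcal T^c)\ge(1-o(1))\sum_CP(C).
$$
The right side is bounded away from zero, which contradicts Lemma 1. $\square$

We now return to the algorithm. Put
$$
h_i(t)=\kappa n_i(t),\qquad \phi_t(x)=\min_i\big(\|x-\mu_i(t)\|+h_i(t)\big).
$$
The function $\phi_t$ is 1-Lipschitz, and $\rho_t=\phi_t(X_t)-h_{I_t}(t)$. Let $M_t$ be the smallest median of $\phi_t$ under $P$. Let $Y_j$ be the new position of the winner at step $j$, and let $B_j=B(\mu_{I_j}(j),X_j)$, which is centered at $Y_j$. Put $\zeta=\xi r$.

**Lemma 4.** Let $\mathcal J$ be a set of $2N$ consecutive dominated steps. For large $d$, with probability at least $1-e^{-k}$, the following all hold.

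- **(a)** For every Borel $A\subset\mathcal S$ with $P(A)\ge1/2$, fewer than $\zeta k$ steps $j\in\mathcal J$ have $\operatorname{dist}(Y_j,A)>F(\rho_j)+7\sqrt\xi\,r$.
- **(b)** Fewer than $\zeta k$ steps $j\in\mathcal J$ have $m(B_j\cap\mathcal T)\le V$.
- **(c)** Fewer than $\zeta k$ steps $j\in\mathcal J$ have $\phi_j(X_j)>M_j+\xi r$.

*Proof.* Suppose that each step of $\mathcal J$ has an event whose conditional probability given the past is at most $\beta=\Lambda\omega(\xi r/3)$. With $n=\lceil\zeta k\rceil$, the probability that at least $n$ of these events occur is at most
$$
\binom{2N}n\beta^n\le\Big(\frac{2eN\beta}n\Big)^n\le e^{-3k}, \tag{8}
$$
because $N\beta/k\to0$ by (2). This applies to (c). By Lemma 3, it also applies to the events "$E$ absorbs $B_j$" for each fixed remote $E$.

Let $\mathcal N$ consist of the closed balls whose centers lie in a minimal $\xi r$-net of $\mathcal S$ and whose radii are multiples of $\xi r$ not exceeding $3$. Then $\log|\mathcal N|=O(d)$. Let $\mathcal E$ be the family of remote unions of at most $|\mathcal L|ke^{-\xi d}$ balls from $\mathcal N$, including the empty set. Then $\log|\mathcal E|=o(k)$.

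By (8) and a union bound, with probability at least $1-e^{-k}$, (c) holds and each $E\in\mathcal E$ absorbs $B_j$ for fewer than $\zeta k$ steps. Taking $E=\emptyset$ gives (b).

For (a), fix $A$ and call the steps in question *far*. For each far $j$, choose $\widetilde B_j\in\mathcal N$ that contains $B_j$ and lies in its $3\xi r$-neighborhood. Since $5\xi\le2\sqrt\xi$, the ball $\widetilde B_j$ lies at distance at least $2\xi r$ from $A$.

Start with $E=\emptyset$. While some far $B_j$ is not absorbed by $E$, add $\widetilde B_j$ to $E$. Each addition increases $m(E\cap\mathcal T)$ by more than $V$. By (5), the process stops with $E\in\mathcal E$. This $E$ absorbs every far $B_j$, so there are fewer than $\zeta k$ far steps. $\square$

### A.2 Proof of Theorem 1

*Every center moves regularly.* The centers stay in $\mathcal S$, which has diameter at most one. So the winner satisfies $h_{I_t}(t)\le\min_ih_i(t)+1$. By induction, any two of the $h_i$ differ by at most $1+\kappa\le2$. Their mean is $\kappa t/k$. Hence
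$$
|w_i(t)|\le2,\qquad \kappa t/k-2\le\phi_t\le\kappa t/k+1\quad\text{on }\mathcal S. \tag{9}
$$
In $N$ steps, $\kappa t/k$ increases by at least $5$. So every center wins at least once in any $N$ consecutive steps, and $M_{j'}>M_j$ whenever $j'\ge j+N$.

Work on the event of Lemma 4 for $\mathcal J=\{t-2N,\dots,t-1\}$. Let $t_*$ maximize $M_j$ over $0\le j\le t$. Then $t_*>t-N$. Thus, for each center, its last win before $t_*$ and its last win before $t$ both belong to $\mathcal J$.

Put $b_i=M_{t_*}-h_i(t_*)$. If $j$ is either of these two wins of center $i$, then $h_i(j)+\kappa\ge h_i(t_*)$. Unless $j$ is exceptional in (c), it follows that
$$
\rho_j\le M_j+\xi r-h_i(j)\le b_i+2\xi r, \tag{10}
$$
since $\kappa\le\xi r$ for large $d$.

*The maximum principle.* The set $A_*=\{x\in\mathcal S:\phi_{t_*}(x)\ge M_{t_*}\}$ has probability at least $1/2$. By the definition of $\phi_{t_*}$,
$$
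b_i\le\operatorname{dist}(\mu_i(t_*),A_*).
$$
The point $\mu_i(t_*)$ is $Y_j$ for the last win $j$ of center $i$ before $t_*$, and distinct centers have distinct last wins. By (a), (c) and (10), all but $2\zeta k$ centers therefore satisfy
$$
b_i\le F(b_i+2\xi r)+7\sqrt\xi\,r\le\lambda\max\{b_i,r_1\}+(1-\lambda)r_1 .
$$
Here we used $2\xi+7\sqrt\xi\le8\sqrt\xi\le1-\lambda$. For these centers, $b_i\le r_1$.

*Transfer to time $t$.* Apply (10) to the last win $j$ before $t$. For all but $3\zeta k$ centers, $\rho_j\le r_1+2\xi r$, and hence
$$
F(\rho_j)+7\sqrt\xi\,r\le r_1. \tag{11}
$$
Let $\psi$ be 1-Lipschitz on $\mathcal S$, with median $M$ under $P$. Apply (a) to $A=\{\psi\ge M\}$. By (11), all but $4\zeta k$ centers have $\psi(\mu_i(t))\ge M-r_1$. The others have $\psi(\mu_i(t))\ge M-1$. Since $\int\psi\,dP\le M+\xi r$,
$$
\int\psi\,d(P-\nu_t)\le r_1+4\zeta+\xi r\le\big(1+\tfrac34\varepsilon\big)r\le(1+\varepsilon)r_d .
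$$
Taking the supremum over $\psi$ proves the theorem. $\square$

### A.3 Proof of Theorem 2

Let $\chi_t=\phi_t-\kappa t/k$, so that $\rho_t=\chi_t(X_t)+w_{I_t}(t)$. The weights sum to zero, so step $t$ changes $\sum_iw_i^2$ by $-2\kappa w_{I_t}(t)+\kappa^2(1-1/k)$. Summing over the window and using (9),
$$
\frac1T\sum_tw_{I_t}(t)\le\frac{2k}{\kappa T}+\frac\kappa2\to0 .
$$

Since $\chi_t(\mu_i(t))\le-w_i(t)$, we have $\int\chi_t\,d\nu_t\le0$. Therefore $\int\chi_t\,dP\le W_1(\nu_t,P)$. Fix $\delta>0$. For $t\ge t_0+2N$ in the window, Theorem 1 and domination give
$$
\Pr\big(\chi_t(X_t)>(1+\varepsilon)r_d+\delta\big)\le e^{-k}+\Lambda\omega(\delta)\to0 .
$$
Also $\chi_t\le1$ on $\mathcal S$, and $N/T\to0$. As $\delta$ was arbitrary, $\mathbb E\big(\bar\rho-(1+\varepsilon)r_d\big)_+\to0$.

In the other direction, $\rho_t\ge\min_i\|X_t-\mu_i(t)\|$. This is a 1-Lipschitz function of $X_t$, and its $P$-mean is at least $(1-o(1))r_d$ by (1). So $\Pr(\rho_t<r_d-2\delta)\le\Lambda\omega(\delta)$ for large $d$, and $\mathbb E(r_d-\bar\rho)_+\to0$.

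Finally, $\widehat H-H=d\log(\bar\rho/r_d)$. Since $r_d\to r>0$ and $\log(1+\varepsilon)<\varepsilon$, the theorem follows. $\square$

### A.4 Proof of Theorem 3

Work on the same event as in A.2. By (11) and (b), for all but $4\zeta k$ centers, the closed ball of radius $r_1$ about $\mu_i(t)$ meets $\mathcal T$ in volume greater than $V$.

Suppose that at least $\zeta k$ of these centers have $a_i>r_1/\sqrt2$. By (5), some point $x$ lies in at least $\zeta e^{\xi d}/|\mathcal L|\ge d+2$ of their balls. Among any $d+2$ vectors in $\mathbb R^d$, two have a nonnegative inner product (Rankin, 1955). Applying this to the vectors $\mu_i-x$ gives two such centers with $\|\mu_i-\mu_{i'}\|\le\sqrt2\,r_1$. The definition of the radii gives $a_i+a_{i'}\le\|\mu_i-\mu_{i'}\|$, a contradiction.

So all but $5\zeta k$ radii are at most $r_1/\sqrt2$, and every radius is at most $3/2$ by (9). Using $r\log(3/r)\le3/e$ and $\xi\le\varepsilon/20$,
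$$
\frac1k\sum_i\log a_i\le\log\frac{r_1}{\sqrt2}+5\xi r\log\frac3r\le\log\frac r{\sqrt2}+\frac\varepsilon2+6\xi\le\log\frac{r_d}{\sqrt2}+\varepsilon .
$$
Multiply by $d$ and substitute $d\log r_d=H-\log k-\log v_d$. $\square$

### A.5 Proof of Proposition 1

Let $j\ge1$, and let $\mu$ be the new position of the winner at step $j-1$. Write $x=X_j$ and $x'=X_{j-1}$, with coordinates indexed by $l$. A center at the origin can win step $j$ only if
$$
\sum_l(2x_l\mu_l-\mu_l^2)\le0 .
$$
Given the past, this sum has mean $\sum_l\mu_l(1-\mu_l)$. By concavity, the mean is at least $\alpha\sum_lx'_l(1-x'_l)$.

Hoeffding's inequality shows that $\sum_lx'_l(1-x'_l)\ge d/12$ except with probability $e^{-2d/9}$. A second application shows that the origin wins with probability at most $2e^{-\alpha^2d/288}$ in total.

The expected number of centers that have left the origin by time $t$ is therefore at most $1+2te^{-\alpha^2d/288}$. With probability tending to one, the centers occupy at most $ke^{-\alpha^2d/300}$ distinct points. Apply (1) with this number in place of $k$. $\square$
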